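# Learning to Prune Game Trees within a Single Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-tree search evaluates about $\sqrt n$ of the $n$ leaves of a uniform tree when it has a perfect move ordering, and polynomially more in the worst case. We show that it is enough to have a long list of strategies, one of which is good. Given $K$ candidate strategies, a deterministic rollout policy certifies a strategy at least as good as the best candidate after $\tilde O(\sqrt n\log K)$ leaf evaluations. Hence a game in which optimal play can be described in $p$ bits can be solved with $\tilde O(p\sqrt n)$ evaluations. A randomized version has total running time $\tilde O(K+\sqrt n)$, whereas testing the candidates takes $K\sqrt n$. Both bounds are optimal up to logarithmic factors, and both extend to candidates that make a limited number of mistakes on every line of play. Finally, for every tree shape and every list, we identify a width that determines the necessary number of evaluations, up to a factor polynomial in the depth and logarithmic in $K$.

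## Introduction

The cost of α-β search depends on move ordering. On a uniform tree with $n$ leaves, a perfect ordering brings it down to the minimum of about $\sqrt n$ leaf evaluations (Knuth and Moore 1975). Without such help, a deterministic algorithm may need all $n$ leaves. A randomized one may need $n^{0.753\ldots}$ on binary trees, and the exponent tends to 1 as the branching factor grows (Saks and Wigderson 1986).

Rollout algorithms try to learn the good moves during the search. Huang (2015) showed that α-β and MT-SSS\* belong to one family of rollout algorithms, all of which prune soundly whatever policy selects the moves. He suggested using this freedom to let the outcomes of earlier rollouts order the later ones, and left open whether that would help. The underlying question is whether learning inside one search can provably recover the savings of a perfect ordering.

Because of the lower bounds above, there must be something to learn. We make the usual assumption of learning theory, that the algorithm is given a list of $K$ *candidate strategies*. These might be all parameter settings of a move predictor. Nothing is assumed about the rewards, and no training games are provided. The task is to certify a strategy that is at least as good as the best candidate.

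The obvious methods are expensive. Testing or interleaving the candidates costs $K\sqrt n$. Testing their plurality vote costs $\sqrt n$, but a losing line may eliminate only a $1/\sqrt n$ fraction of the list, so the standard halving argument gives $n\log K$. In this paper we obtain nearly optimal bounds with policies in Huang's family. For a fixed branching factor and reward range, the results are as follows.

- A deterministic policy needs $O(\sqrt n\,\log^3 n\,\log K)$ rollouts on uniform trees. On an arbitrary tree of depth $d$, with an arbitrary list, its worst-case cost is within a factor $O(d^3\log K)$ of that of the best randomized algorithm designed for that tree and list (Theorem 1).
- The good candidate may be imperfect. If it errs on up to an $\varepsilon$ fraction of the moves of every line, the cost is $n^{1/2+O(\varepsilon\log(1/\varepsilon))}\log K$ (Theorem 2).
- The saving holds for computation as well. Counting every call to a candidate, the expected time is $\tilde O(K+\sqrt n)$ (Theorem 3).
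- The factor $\log K$ is necessary for deterministic algorithms. The time bound is optimal up to logarithmic factors, until the list is so long that it is best ignored (Theorem 4).

Our policies assemble a strategy from parts of many candidates, and need not find out which candidate is best. This is essential, since certifying a member of the list can require $\Omega(K\sqrt n)$ evaluations.

## Preliminaries

### Game tree model

Each internal node $s$ is MAX or MIN and has a list $\mathcal C(s)$ of children. Each leaf $z$ has a reward $R(z)\in\{1,\dots,M\}$, and $\mathcal V(s)$ denotes the minimax value. The shape of the tree is known, and rewards are learned by evaluating leaves. When $M=2$ we call the rewards *loss* and *win*.

We assume that every line from the root consists of $m\ge1$ *rounds*, each a MIN move followed by a MAX move. Inserting nodes with one child puts any tree of depth $d$ in this form with $m\le d$, and with $m\le d/2+1$ if the players already alternate. A *position* is a MIN node or a leaf. Its *height* is the number of rounds that remain.

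When every node has at most $b\ge2$ children we write $N=b^m$. The *complete tree* has exactly $b$ children at each internal node, and so has $n=N^2$ leaves.

### Rollout algorithms

We recall the family of Huang (2015). A storage holds bounds $[v_s^-,v_s^+]$ for each node, initially $[0,M+1]$. Let $\alpha_s$ be the largest lower bound and $\beta_s$ the smallest upper bound on the path from the root to $s$, both ends included. A rollout descends through nodes with $\alpha_s<\beta_s$ to a leaf and sets both bounds of that leaf to its reward. It then recomputes the bounds of the ancestors by the minimax rule.

Under every selection policy, the intervals only shrink, they always contain the true values, and the interval of the root eventually closes. The windows $[\alpha_s,\beta_s]$ along a path are nested. We can therefore specify a policy by naming, for each rollout, a leaf $z$ with $\alpha_z<\beta_z$.

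### Candidate strategies

A *strategy* $\pi$ chooses a child $\pi(x)$ at every MAX node $x$. Let $Z(\pi,s)$ be the set of leaves that can be reached from $s$ when MAX follows $\pi$. A strategy $\sigma$ is *$j$-close to $\pi$ from $s$* if it differs from $\pi$ at most $j$ times on each path from $s$ to $Z(\sigma,s)$. Define

$$\mathcal V_e(\pi)=\max_{\sigma}\ \min_{z\in Z(\sigma,root)}R(z),$$

where $\sigma$ ranges over the strategies that are $e$-close to $\pi$ from the root. Thus $\mathcal V_0(\pi)$ is the reward that $\pi$ guarantees. The value $\mathcal V_e(\pi)$ allows $e$ corrections on every line, and so possibly exponentially many in total.

Let $\Pi$ be a list of $K$ strategies, and put $L=\log(2KM)$. An algorithm *$e$-matches* $\Pi$ once

$$v^-_{root}\ \ge\ \max_{\pi\in\Pi}\mathcal V_e(\pi).$$

At that point MAX secures this value by always moving to a child with the largest lower bound. Our lower bounds apply to all algorithms, with $v^-_{root}$ computed from the leaves they have evaluated. In particular, to certify a win an algorithm must evaluate all of $Z(\sigma,root)$ for some winning $\sigma$.

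### From values to thresholds

Fix a threshold $\theta$. A node $s$ is *proved* if some strategy $\sigma$ has $\alpha_z\ge\theta$ for all $z\in Z(\sigma,s)$. A strategy $\pi$ is *$j$-refuted at $s$* if every $\sigma$ that is $j$-close to $\pi$ from $s$ has a leaf $z\in Z(\sigma,s)$ with $\beta_z<\theta$. Both properties persist over time. The following rules are immediate from the definitions.

- **(P)** A MIN node is proved if all its children are. A MAX node is proved if one of its children is.
- **(R)** A strategy $\pi$ is $j$-refuted at a MIN node if it is $j$-refuted at some child. It is $j$-refuted at a MAX node $x$ if it is $j$-refuted at $\pi(x)$ and, in case $j>0$, also $(j-1)$-refuted at every child of $x$.

**Lemma 1.** *If the root is proved, then $v^-_{root}\ge\theta$. If $\pi$ is $e$-refuted at the root, then $\mathcal V_e(\pi)<\theta$.*

*Proof.* Suppose $v^-_{root}<\theta$, and take any $\sigma$. A MAX node with $v^-<\theta$ passes this inequality to all its children, and a MIN node passes it to at least one. So some line of $\sigma$ has $v^-<\theta$ throughout, and its leaf has $\alpha_z<\theta$. Hence the root is not proved.

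If $\sigma$ guarantees $\theta$, every node $s$ on its lines has $v_s^+\ge\mathcal V(s)\ge\theta$. All its leaves then have $\beta_z\ge\theta$, which gives the second statement. □

Our algorithms work with *tokens*. A token carries a candidate and is live until it is killed. Every rollout is made by the following function.

```
Function check(z, H)            // z a leaf, H a list of tokens
    if α_z < θ ≤ β_z then perform the rollout to z
    if α_z ≥ θ then return true
    kill every token of H; return false
```

The rollout is legal because $\alpha_z<\beta_z$. If the function returns true, then $z$ is proved. Otherwise $\beta_z<\theta$, and every strategy is refuted at $z$. We say that a call *succeeds* if it returns true and *fails* otherwise.

A *halving routine* receives $\theta$ and a list of tokens. It either proves the root or kills at least half of the tokens, and every token of the list that it kills is $e$-refuted at the root.

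**Lemma 2.** *$O(L)$ runs of a halving routine suffice to $e$-match $\Pi$. This holds even if the routine requires its token list to be long.*

*Proof.* A *claim* is a pair $(\pi,t)\in\Pi\times\{1,\dots,M\}$, read as "$\mathcal V_e(\pi)\ge t$". All $KM$ claims start open. In each *phase*, let $\theta$ be a median of $t$ over the open claims. Create equally many tokens for each open claim with $t\ge\theta$, and run the routine.

If the routine proves the root, close all claims with $t\le\theta$. Otherwise close every claim that has a dead token. These claims are false by Lemma 1. Either way at least a quarter of the open claims are closed, so none remain after $O(L)$ phases. The true claim $(\pi,\mathcal V_e(\pi))$ can be closed only in the first way, and then $v^-_{root}\ge\mathcal V_e(\pi)$. □

## A Near-Optimal Rollout Policy for Every List

In this section $e=0$, the tree is arbitrary, and we count only leaf evaluations. A candidate *reaches* a node if it makes all the MAX moves on the path to that node.

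**Definition 1.** *For a position $u$, let $P(u)$ be the maximum of $|Z(\pi,u)|$ over the candidates that reach $u$, or $0$ if there are none. The **width** of $u$ is*

$$\omega(u)=\max\Big\{P(u),\ \max_{x\in\mathcal C(u)}\ \sum_{c\in\mathcal C(x)}\omega(c)\Big\},\tag{1}$$

*where the second term is absent at a leaf. We write $\omega=\omega(root)$.*

The width does not depend on the rewards. With at most $b$ children per node, induction gives $\omega\le N$. On the complete tree, $\omega=N=\sqrt n$ for every list.

**Theorem 1.** *For every tree and every list $\Pi$, a deterministic rollout policy $0$-matches $\Pi$ within $O(m^3\omega L)$ rollouts. Conversely, for every randomized algorithm there are win/loss rewards on which it needs at least $\omega/16$ expected evaluations to $0$-match $\Pi$.*

The policy has two aims. It should follow moves chosen by many tokens, so that a losing leaf kills many. It should also abandon a partly built proof only after enough tokens have died to pay for it. We give each call a budget $q$ for the size of its proof, and track both aims with one number. For a nonempty token list $H$, let

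$$\mathrm{size}(H,s)=\sum_{\pi\in H}|Z(\pi,s)|,\qquad \mathrm{load}(u,H,q)=\frac{\mathrm{size}(H,u)/q+\tau\,\omega(u)}{|H|}.$$

Here $\tau$ is set in Algorithm 1. Tokens of $H$ that die still count in $|H|$ and in $\mathrm{size}(H,s)$.

**Algorithm 1:** A halving routine for arbitrary trees.

```
Function halve(G)
    τ ← |G|/(8ω);  δ ← 1/(6m)
    while more than half of G is live do
        if grow(root, live tokens of G, 4ω) then return true
    return false

Function grow(u, H, q)
    if u is a leaf then return check(u, H)
    q′ ← min{q, ω(u)/δ}
    foreach x ∈ C(u) do
        q_x ← q′ · size(H,x)/size(H,u)
        repeat
            if at least δ|H| tokens of H are dead then return false
            foreach c ∈ C(x) do H_c ← live tokens of H that choose c
            c ← a child with H_c nonempty that minimizes load(c, H_c, q_x)
        until grow(c, H_c, q_x)
    return true
```

Every failed call kills a token, so the algorithm terminates. By induction with (P) and (R), a successful call proves $u$, and every token killed during a call is $0$-refuted at $u$. Thus Algorithm 1 is a halving routine.

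**Lemma 3.** *Every call of grow has load at most $1$.*

*Proof.* The tokens of a call at $u$ reach $u$, so $\mathrm{size}(H,u)\le|H|\,\omega(u)$. At the root, each of the two terms of the load is therefore at most $1/4$.

Consider a call with load $\ell\le1$. If $q'<q$, the first term of $\mathrm{load}(u,H,q')$ is at most $\delta$. So in all cases $\mathrm{load}(u,H,q')\le\ell+\delta$. Summing over the nonempty lists $H_c$ and using Eq. (1),

$$\sum_c|H_c|\,\mathrm{load}(c,H_c,q_x)\ \le\ \frac{\mathrm{size}(H,x)}{q_x}+\tau\,\omega(u)\ =\ |H|\,\mathrm{load}(u,H,q').$$

Since $\sum_c|H_c|>(1-\delta)|H|$, the selected child has load at most $(\ell+\delta)/(1-\delta)\le\ell+3\delta$. After $m$ rounds the load is at most $1/2+3\delta m=1$. □

**Lemma 4.** *Consider a call of grow at height $h$ with budget $q$ that kills $k$ tokens. If it fails, it makes at most $(h+1)k/(\delta^2\tau)$ checks. If it succeeds, it makes at most $q$ more than this.*

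*Proof.* At a leaf, Lemma 3 gives $q\ge1$ and $|H|\ge\tau$, which covers both outcomes.

At height $h\ge1$, the subcalls kill $k$ tokens in total, and at most one subcall succeeds for each $x$. We have $\sum_xq_x=q'$, so by induction the number of checks is at most $hk/(\delta^2\tau)+q'$. This settles the case of success.

On failure, Lemma 3 gives $k\ge\delta|H|\ge\delta\tau\,\omega(u)$. Hence $q'\le\omega(u)/\delta\le k/(\delta^2\tau)$. □

For the lower bound we use a standard hiding argument.

**Lemma 5.** *Suppose each of several disjoint blocks contains one marked element, chosen uniformly and independently. An algorithm makes $X$ probes, each revealing whether one element is marked. Then the expected total size of the blocks whose marks it finds is at most $4\,\mathbb E X$.*

*Proof.* Call a probe early if at most half of its block $Z$ was probed before it. An early probe finds a new mark with conditional probability at most $2/|Z|$. So early probes contribute at most $2\,\mathbb EX$. The blocks that receive any other probe have total size at most $2X$. □

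*Proof of Theorem 1.* By Lemma 4, one run of Algorithm 1 makes at most

$$(m+1)|G|/(\delta^2\tau)+4\omega=O(m^3\omega)$$

checks. Lemma 2 then gives the upper bound.

For the lower bound, unfold Eq. (1). This gives a set $U$ of positions with $\sum_{u\in U}P(u)=\omega$ and all $P(u)>0$, such that the paths to any two of them separate at a MAX node. For each $u\in U$, take a candidate $\pi_u$ that attains $P(u)$, and call $Z_u=Z(\pi_u,u)$ a block. Assign rewards as follows.

- A line that leaves the union of the paths to $U$ before reaching $U$ is a win if MIN made the departing move, and a loss if MAX did.
- Below $u\in U$, the leaves outside $Z_u$ are losses.
- Each block has one uniformly random marked leaf, and its other leaves are wins.
- One block $Z_I$ is chosen independently, with probability proportional to its size. Its mark is a win, and all other marks are losses.

The candidate $\pi_I$ wins. Every winning strategy has all of $Z_I$ among its leaves, because MIN can stay on the paths to $U$. So the algorithm must evaluate the mark of $Z_I$.

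Until it does so, it behaves as it would if all marks were losses. Apply Lemma 5 to the first $\lfloor\omega/8\rfloor$ evaluations of that run, which is independent of $I$. They include the mark of $Z_I$ with probability at most $1/2$. The expected cost is therefore at least $\omega/16$. □

The same argument shows why the policy has to combine candidates. On the complete tree, take $K\le N$ candidates that play different fixed sequences of moves. Their leaf sets are disjoint and can serve as the blocks. Certifying that a particular candidate wins then takes $KN/16$ expected evaluations.

## Imperfect Candidates and Running Time

Theorem 1 gives no credit to a candidate that loses a single line. It also ignores the time spent consulting the candidates. We now remove both limitations for trees with at most $b$ children per node. For $0\le e\le m$, define

$$\Lambda=b^{2e}\left(\frac{8(m+1)}{e+1}\right)^{4e+3}.$$

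For fixed $b$ and $e$ this is polynomial in $m$. For $e=\lfloor\varepsilon m\rfloor$ with a constant $\varepsilon\le1/2$, it is $N^{O(\varepsilon\log(1/\varepsilon))}$.

**Theorem 2.** *A deterministic rollout policy $e$-matches any list $\Pi$ within $O(\Lambda NL)$ rollouts.*

To measure time, we charge one step for generating a child, evaluating a leaf, asking one candidate for one move, drawing a random integer, or performing an arithmetic operation.

**Theorem 3.** *A randomized rollout policy $e$-matches any list $\Pi$ with $O(\Lambda NL)$ expected rollouts, in expected time $\Lambda^2\,(K+N)\cdot\mathrm{poly}(b,m,L)$.*

These policies can be run for MAX and then, symmetrically, for MIN on the same storage. If the root interval is still open afterwards, any policy in the family can finish the search. A poor list therefore never causes a wrong answer. Taking $e=0$ and $K=2^p$ gives the following form of Occam's razor.

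**Corollary 1.** *Fix $b$ and an encoding of strategies by strings of $p$ bits. Consider a complete alternating $b$-ary tree of depth $d$ with $n$ leaves. If each player has an optimal strategy with such an encoding, then a deterministic rollout algorithm computes $\mathcal V(root)$ with $O\big(d^3\sqrt n\,(p+\log 2M)\big)$ leaf evaluations.*

The next theorem shows that little room remains. Let $\lambda=(b-1+\sqrt{b^2+14b+1})/4$.

**Theorem 4.** *Fix $b$, and consider the complete tree with win/loss rewards. In (a) and (b), let $r\ge1$, $r+e\le m$ and $K\ge b^{2b^r}$. In the worst case over lists of length $K$ and over rewards:*

*(a) a deterministic algorithm needs $b^rN\binom{m-r}{e}(b-1)^e$ evaluations to $e$-match the list;*

*(b) a randomized algorithm needs $\Omega\big((\lambda^2/b)^rN\big)$ expected evaluations to $0$-match it;*

*(c) for every $K$, a randomized algorithm needs expected time $\Omega(\min\{K+N,\lambda^{2m}\})$ to $0$-match it.*

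When $2b\le\log_bK\le2\sqrt N$, we can choose $r\le m/2$ with $b^r=\Theta(\log K)$. Part (a) then gives $\Omega(N\log K)$ for $e=0$. For $1\le e\le m/4$ it gives a further factor $(bm/e)^{\Omega(e)}$, so $\Lambda$ has the right form. Part (b) gives $\Omega(N(\log K)^{2\log_b\lambda-1})$, where the exponent is $0.507\ldots$ for $b=2$ and tends to 1 with $b$.

Randomized α-β takes time $O(\lambda^{2m})$ without any list. So Theorem 3 and part (c) determine the time complexity of $0$-matching in win/loss games as

$$\tilde\Theta\big(\min\{K+\sqrt n,\ n^{\log_b\lambda}\}\big).$$

## Proof of Theorem 2

By rule (R), a token with $j$ corrections left may be killed below its own move only after the alternatives have been refuted with $j-1$ corrections. We refute the alternatives first, using disposable copies of the tokens. Every later kill is then final and can pay for abandoned work. We also pass down only a small batch of tokens in each call, which will matter for Theorem 3.

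Let the input list $G$ have length $S\ge2\Lambda N$. Set

$$\eta=\frac{e+1}{4(m+1)}\le\frac14,\qquad B(j,h)=a\,\eta^{-j}\Big(\frac{b}{1-2\eta}\Big)^h,$$

where $a$ is chosen so that $S=2B(e,m)$. The halving routine is $\mathrm{drain}(root,e,G)$, shown in Algorithm 2. All lists keep the order of $G$.

**Algorithm 2:** A halving routine for imperfect candidates.

```
Function drain(u, j, G)                  // h is the height of u
    while G has at least B(j,h) live tokens do
        if prove(u, j, the first ⌈B(j,h)⌉ of them) then return true
    return false

Function prove(u, j, H)
    if u is a leaf then return check(u, H)
    foreach x ∈ C(u) do
        if not move(x, j, live tokens of H) then return false
    return true

Function move(x, j, G)
    if j > 0 then
        foreach c ∈ C(x) do
            G′ ← new live copies of the tokens of G
            if drain(c, j−1, G′) then return true
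            drop from G, without killing it, each token whose copy is live
    foreach c ∈ C(x) do
        if drain(c, j, tokens of G that choose c) then return true
    return false
```

By (P), a successful call of prove proves $u$. By (R) and induction on the height, a token of $H$ that is killed during $\mathrm{prove}(u,j,H)$ is $j$-refuted at $u$. Indeed, it enters the last loop of move only after its copies have died at all children of $x$. If the drain at the root fails, fewer than $S/2$ tokens are live. So this is a halving routine, and it remains to bound its cost.

We first record some estimates. Put

$$\gamma(j,h)=\eta^{-1}(2b^2/\eta^3)^j(1-\eta)^{-h},\qquad A=2\gamma(e,m)/\eta^2.$$

We have $1/(1-y)\le4^y$ for $0\le y\le1/2$, and $\eta m\le(e+1)/4$. Hence

$$A\cdot\frac Sa=\frac{4\,(2b^2)^e\,\eta^{-4e-3}\,N}{(1-\eta)^m(1-2\eta)^m}\ \le\ 2^{2.5e+3.5}\,b^{2e}\eta^{-4e-3}N\ \le\ 2\Lambda N.\tag{2}$$

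Since $S/a\ge2N$, Eq. (2) gives $A\le\Lambda$. Since $A\ge1$ and $S\ge2\Lambda N$, it also gives $a\ge1$. In particular $\lceil B(j,h)\rceil\le2B(j,h)$.

**Proposition 1.** *A failed call $\mathrm{prove}(u,j,H)$ at height $h$ kills at least $\eta B(j,h)$ tokens of $H$.*

*Proof.* At a leaf it kills all of $H$. Otherwise some call of move failed. Each token that is still live was either dropped there or left over by a drain in the last loop. Each child accounts for fewer than $\eta B(j,h-1)$ tokens of the first kind and fewer than $B(j,h-1)$ of the second. The number of live tokens is thus less than

$$b(1+\eta)B(j,h-1)=(1+\eta)(1-2\eta)B(j,h)\le(1-\eta)B(j,h).\qquad\square$$

In particular the algorithm terminates. Give a call of prove with parameter $j$ at height $h$ the weight $B(j,h)$. Its *work* is the total weight of itself and of all calls of prove nested in it.

**Proposition 2.** *Suppose $\mathrm{prove}(u,j,H)$ at height $h$ kills $k$ tokens of $H$. Write $\gamma=\gamma(j,h)$ and $B=B(j,h)$. The work is at most $\gamma k/\eta^2$ if the call fails, and at most $\gamma k/\eta^2+\gamma B$ if it succeeds.*

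*Proof.* At a leaf the work is $B$, and failure gives $k\ge B$. For $h\ge1$, apply induction to the direct subcalls of prove. There are four contributions.

1. The call itself has weight $B\le\eta\gamma B$.
2. If $j>0$, its calls of move create at most $2b^2B$ copies. Their deaths contribute at most $2b^2B\,\gamma(j-1,h-1)/\eta^2\le\eta\gamma B$.
3. The deaths of tokens of $H$ contribute $\gamma(j,h-1)k/\eta^2=(1-\eta)\gamma k/\eta^2$.
4. At most one subcall succeeds for each $x$. The additional terms for these successes total at most $b\,\gamma B(j,h-1)=(1-2\eta)\gamma B$.

The sum is at most $(1-\eta)\gamma k/\eta^2+\gamma B$, which suffices on success. On failure, Proposition 1 gives $\gamma B\le\gamma k/\eta$, so the sum is at most $\gamma k/\eta^2$. □

The calls at the root kill at most $S$ tokens, and at most one of them succeeds. Their total work is therefore at most $\gamma(e,m)(S/\eta^2+S/2)\le AS$. Every call has weight at least $a$. By Eq. (2), one run of the routine satisfies

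$$\text{total work}\le\Lambda S,\qquad\text{number of calls of prove}\le2\Lambda N.\tag{3}$$

Each rollout is made by its own call of prove at a leaf. Lemma 2 completes the proof. □

## Proof of Theorem 3

The number of calls in Eq. (3) does not depend on $S$. A run on a large random sample of tokens thus has a description much shorter than the sample. We use this to show that the run also refutes many candidates outside the sample, and that these can be recognized quickly.

We modify the phases of Lemma 2. Let $Q=\lceil2\Lambda N\rceil$ and $S=\lceil CQ\log Q\rceil$, for a large absolute constant $C$. After choosing the median $\theta$, draw $S$ tokens independently. Each token carries the candidate of a uniformly random open claim with $t\ge\theta$, together with an independent uniform *label* in $\{1,\dots,10S^2\}$. Call this distribution on pairs $\mathcal D$.

If two labels coincide, skip the phase. This has probability at most $1/20$. Otherwise sort the tokens by label and run Algorithm 2, with copies inheriting their labels. If it succeeds, close the claims with $t\le\theta$.

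If it fails, we use the *record* of the run, which is the ordered forest of its calls of prove. For each call the record stores:

- the two moves that lead to it from its parent call;
- whether it came from the first or the last loop of move;
- its outcome;
- its *cutoff*, which is the largest label in its batch.

The record determines the control flow of the run. By Eq. (3), the number of possible records is $\exp(O(Q\log S))$.

To *replay* a pair $(\pi,y)$, take one extra token with candidate $\pi$ and label $y$ through the recorded run, without changing the run. The token is copied, dropped, assigned to children and killed by the rules of Algorithm 2. While it is a live member of the list of a drain, it joins exactly those recorded calls of that drain whose cutoff is at least $y$. The same rule applies to its copies. A replay makes no rollouts.

The soundness argument for Algorithm 2 did not depend on how batches were chosen. So if the extra token dies, $\pi$ is $e$-refuted at the root. We say that the record *catches* $(\pi,y)$ if the token dies after it and its copies have joined at most $16\Lambda$ calls in total.

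To finish a failed phase, replay each candidate with a fresh uniform label. If it is caught, close all its claims with $t\ge\theta$. Only false claims are closed in this way, so the correctness argument of Lemma 2 still applies.

**Proposition 3.** *The record of a failed run catches at least $3S/8$ of the sampled pairs.*

*Proof.* The labels are distinct, so replaying a sampled pair reproduces the actual history of its token. More than $S/2$ tokens died. By Eq. (3), the batch sizes of all calls sum to at most $2\Lambda S$. Hence at most $S/8$ tokens, each counted together with its copies, joined more than $16\Lambda$ calls. □

Fix any possible record. By Hoeffding's inequality, the probability that the fraction of the sample it catches exceeds its catching probability under $\mathcal D$ by more than $1/8$ is at most $\exp(-S/32)$. For large $C$, a union bound shows that with probability at least $19/20$ this happens for no record.

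So with probability at least $9/10$, the phase either succeeds or produces a record whose catching probability under $\mathcal D$ is at least $1/4$. In the first case at least half of the open claims are closed. In the second case the replays close, in expectation, at least a quarter of the open claims with $t\ge\theta$, and hence at least an eighth of all open claims.

Each phase therefore multiplies the expected number of open claims by at most $9/10$. The probability that some claim is open after $i$ phases is at most $KM(9/10)^i$. The expected number of phases is thus $O(L)$, and Eq. (3) gives the bound on rollouts.

It remains to bound the time of a phase. The open claims of each candidate form an interval of values of $t$. So the median and the sorted sample can be computed in time $O((K+S)(L+\log S))$. Algorithm 2 spends $O(b^2)$ steps per unit of work and $O(bm)$ steps per check, for a total of $O(b^2\Lambda S+bmQ)$.

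Within one drain the cutoffs never decrease, so a replay finds the first call it joins by binary search. Each joined call directly contains at most $2b^2$ drains. A replay that is stopped after $16\Lambda$ joined calls therefore costs $O(b^2\Lambda\log Q)$, and there are $K$ replays. Since $\log Q$ is polynomial in $m$ and $\log b$, the phase takes time $\Lambda^2(K+N)\,\mathrm{poly}(b,m,L)$. □

## Proof of Theorem 4

Saks and Wigderson (1986) proved that, for fixed $b$, the optimal worst-case expected number of evaluations of a zero-error algorithm on the complete alternating win/loss tree of depth $d$ is $\Theta(\lambda^d)$. We need a one-sided version.

**Proposition 4.** *An algorithm that certifies every won game on the complete tree with $r$ rounds needs $\Omega(\lambda^{2r})$ expected evaluations on some won game.*

*Proof.* Take any game with $r-1$ rounds, and also its dual, in which the players and the two rewards are exchanged. Embed both in the tree with $r$ rounds by adding moves that have no effect. Exactly one of the two is won. Running the algorithm on both in alternation solves the original game with at most twice the cost, plus one. The bound of Saks and Wigderson now applies. □

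For (a) and (b), let the candidates play in all possible ways during the first $r$ rounds, and choose the first child at every later MAX node. In the first $r$ rounds a strategy meets $b+\dots+b^r\le2b^r$ MAX nodes, so $b^{2b^r}$ candidates suffice.

*Part (a).* Let $Z$ be the set of leaves on whose lines MAX chooses a child other than the first at most $e$ times after round $r$. Then

$$|Z|\ge b^{2r}\,b^{m-r}\binom{m-r}e(b-1)^e.$$

Make all other leaves losses. On the subtree spanned by $Z$, the classical adversary keeps each node undecided until its last leaf is evaluated, and can then choose its value. It does so by giving every child, except the last to be completed, the value that does not decide the parent. Let it finish with a win at the root.

A winning strategy has all its leaves in $Z$, so it is $e$-close to a candidate. The algorithm must therefore certify the win, and it evaluates all of $Z$.

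*Part (b).* Take a won game $Y$ with $r$ rounds. Extend each of its leaves $y$ by $m-r$ rounds. Let the block $Z_y$ consist of the $b^{m-r}$ leaves reached from $y$ when MAX always chooses the first child. A uniformly random marked leaf of $Z_y$ receives the reward of $y$. The rest of $Z_y$ are wins, and all leaves outside the blocks are losses. Some candidate wins this game.

Simulate the given algorithm, and evaluate $y$ in $Y$ only when the mark of $Z_y$ is evaluated. A certificate contains the whole blocks below the leaves of a winning strategy of $Y$, so the simulation certifies $Y$. If the algorithm makes $X$ evaluations, then by Lemma 5 the simulation makes at most $4\,\mathbb EX/b^{m-r}$ in expectation. Proposition 4 gives $\mathbb EX=\Omega(b^{m-r}\lambda^{2r})$ for some $Y$.

*Part (c).* Let $t$ be the worst-case expected time. A certificate has $N$ leaves, so $t\ge N$. We are done if $t\ge K/16$, so assume $t<K/16$.

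Take any won game. Compare a list of $K$ copies of a fixed strategy with the same list after a uniformly random entry is replaced by a winning strategy. On the second list, the algorithm certifies the win within $4t$ steps with probability at least $3/4$. On the first list, it consults fewer than $K/4$ entries in $4t$ steps. The two runs thus agree for that long with probability at least $3/4$.

So the run on the first list succeeds within $4t$ steps with probability at least $1/2$. That list does not depend on the game. Restarting every $4t$ steps therefore certifies every won game with at most $8t$ expected evaluations, and Proposition 4 gives $t=\Omega(\lambda^{2m})$. □

## Related Work

Our policies run inside the rollout family of Huang (2015), from which they inherit their correctness. That paper identifies the policies corresponding to α-β and MT-SSS\*, and proposes a hybrid with UCT (Kocsis and Szepesvári 2006) without analyzing its cost. Reducing a value to a series of threshold tests is the idea behind the MT algorithms of Plaat et al. (1996). Zhang and Sandholm (2021) study certificates obtained by partial exploration of more general games.

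Learning during a search is well established in practice. The history heuristic adapts the move ordering of α-β (Schaeffer 1989), and Janota (2018) learns strategies while solving quantified Boolean formulas. We are not aware of an earlier guarantee that approaches the Knuth–Moore bound with logarithmic dependence on the number of hypotheses.

The closest guarantees concern a single agent. Orseau et al. (2018) bound the cost of policy-guided search, and their Bayes mixture of $K$ policies loses a factor $K$. Kearns, Mansour, and Ng (1999) compete with a policy class at logarithmic cost in its size when the environment is random. Jia et al. (2023) show that the *spanning capacity* of the class characterizes this problem when a generative model is available. Our width is an adversarial counterpart of that quantity. If MIN has no choices, it is the number of leaves that the candidates reach.

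In a random environment, shared samples can estimate the value of every policy. Against an opponent, one leaf can change the value of a candidate, and the remark after Theorem 1 shows that evaluating all candidates is too expensive.

Several tools come from elsewhere. Lemma 2 is a form of the halving method (Littlestone 1988). Counting deviations along a line follows limited discrepancy search (Harvey and Ginsberg 1995). The proof of Theorem 3 uses the principle that short descriptions generalize (Blumer et al. 1987), in a sampling scheme similar in spirit to that of Clarkson (1995).

## Conclusion

A rollout policy can learn enough within one search to come close to the cost of perfectly ordered α-β. Up to factors polynomial in the depth, the overhead in leaf evaluations is the description length of a good strategy. In running time, the number of candidates is added to the size of the minimal tree instead of multiplying it.

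Several questions remain. We have not optimized the powers of the depth. For randomized algorithms, the best exponent of $\log K$ lies between $2\log_b\lambda-1$ and $1$, and we do not know its value. Finally, time linear in $K$ is exponential in the description length. Theorem 4 shows that this cannot be improved for candidates given as black boxes, so a faster algorithm would have to use the structure of a particular class, such as linear move predictors.

## References

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. *Information Processing Letters* 24(6):377–380.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Harvey, W. D., and Ginsberg, M. L. 1995. Limited discrepancy search. In *IJCAI*.

Huang, B. 2015. Pruning game tree by rollouts. In *AAAI*.

Janota, M. 2018. Towards generalization in QBF solving via machine learning. In *AAAI*.

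Jia, Z.; Li, G.; Rakhlin, A.; Sekhari, A.; and Srebro, N. 2023. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 1999. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*.

Knuth, D. E., and Moore, R. W. 1975. An analysis of alpha-beta pruning. *Artificial Intelligence* 6(4):293–326.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*, 282–293.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4):285–318.

Orseau, L.; Lelis, L. H. S.; Lattimore, T.; and Weber, T. 2018. Single-agent policy tree search with guarantees. In *NeurIPS*.

Plaat, A.; Schaeffer, J.; Pijls, W.; and de Bruin, A. 1996. Best-first fixed-depth minimax algorithms. *Artificial Intelligence* 87:255–293.

Saks, M., and Wigderson, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*, 29–38.

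Schaeffer, J. 1989. The history heuristic and alpha-beta search enhancements in practice. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 11(11):1203–1212.

Zhang, B. H., and Sandholm, T. 2021. Finding and certifying (near-)optimal strategies in black-box extensive-form games. In *AAAI*.
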